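# A Short Convergence Proof for Convex-Concave Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex-Concave Reinforcement Learning (CCRL) improves a policy by sequential convex programming (SCP) in log-density-ratio coordinates. Its main guarantee, due to Deshmukh et al. (2026), says that the rounds are well-defined, that they decrease the objective with an $O(1/R)$ bound on the smallest squared step, and that limit points are stationary under a constraint qualification. We give a short, elementary proof. Descent follows because normalization only lowers the log-ratios, while both convex parts of the objective are nondecreasing. Stationarity follows by testing each subproblem at one explicit point. The proof needs no confining box, no induction coupling descent to the support floor, and no Lagrange multipliers. It also removes the constraint qualification and gives the threshold $\rho>kZ_HA_{\max}$ for the proximal weight, which involves only the window length, the horizon and the size of the advantages. We further shorten the proof of the companion outer-loop theorem and reduce its bias term.

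## 1 Introduction

Trust-region methods usually improve a policy through a surrogate that treats one decision at a time. Deshmukh et al. (2026) observed that a multi-step importance-sampling objective becomes a difference of convex functions in the variables $y=\log(\pi/\pi_n)$. Their algorithm solves a convex problem on the tangent plane of the normalization constraint and then renormalizes. It also lowers a support floor, so that the new point is feasible for the next round.

Their central convergence result (their Theorem 5) is proved through four lemmas, a confinement proposition and a limit argument. Two difficulties account for most of this work. First, the cost of normalization is estimated by Lipschitz constants on a box. Descent then requires the floor to stay in the box, while control of the floor requires descent, so the two are established in a joint induction. Second, stationarity is obtained from a limit of Lagrange multipliers. Bounding these requires a subsequence with a fixed active set, a singular-value estimate and the linear independence constraint qualification (LICQ).

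Both difficulties can be avoided. By monotonicity, the cost of normalization is controlled by a single gradient at the current iterate. That iterate is a policy, so its importance weights have mean one, wherever the floor may be. For stationarity, the difference of two policies sums to zero at every state. It therefore supplies a tangent direction at every iterate, and we can compare along that direction directly.

**Contributions.**

1. We prove the inner-loop theorem by one descent computation and one test point. The hypotheses are those of Deshmukh et al., with LICQ removed (Section 4.1).
2. We prove the outer-loop theorem by one chain of inequalities, with the original contraction factor and a smaller bias (Section 4.2).

## 2 Preliminaries

**Markov decision process.** Consider finite state and action sets $\mathcal S$ and $\mathcal A$, a finite horizon $H$ and a discount $\gamma\in[0,1]$. States carry the time index. Write $J(\pi)$ for the expected return and $A^\pi$ for the advantage, so that $\sum_a\pi(a|s)A^\pi(s,a)=0$. The visitation measure $\eta^\pi(s):=\sum_{t<H}\gamma^t\Pr(S_t=s\mid\pi)$ has mass $Z_H:=\sum_{t<H}\gamma^t$.

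Fix a full-support policy $\pi_n$, let $A_{\max}>0$ be a bound on $|A^{\pi_n}|$, and put
$$B:=Z_HA_{\max}.$$
Vectors are indexed by $\mathcal S\times\mathcal A$. Their products, exponentials and inequalities are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

**The $k$-step objective.** For $k\ge1$, let $Y_t:=\sum_{j=\max(0,t-k+1)}^{t}y(S_j,A_j)$ and define
$$J_k^\pm(y):=\mathbb E_{\pi_n}\Big[\sum_{t<H}\gamma^t e^{Y_t}\big(A^{\pi_n}(S_t,A_t)\big)_\pm\Big],\qquad \Phi:=J_k^--J_k^+ ,$$
where $(u)_\pm:=\max(\pm u,0)$. Then $-\Phi$ is the per-decision importance-sampling objective (Precup et al., 2000), truncated to $k$ steps. Both $J_k^\pm$ are finite nonnegative combinations of exponentials of sums of coordinates. They are therefore smooth, nonnegative, convex and *nondecreasing in every coordinate*. Since advantages have mean zero, $\Phi(0)=0$.

**Valid log-ratios and the trust region.** For $\alpha>1$, set
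$$f_s(y):=\sum_a\pi_n(a|s)e^{y(s,a)},\qquad D_\alpha^s(y):=\frac{\sum_a\pi_n(a|s)e^{\alpha y(s,a)}-1}{\alpha(\alpha-1)}.$$
Each $D_\alpha^s$ is also convex and nondecreasing. Call $y$ *valid* if $f_s(y)=1$ for all $s$, which means that $\pi_ne^y$ is a policy. Given a radius $\delta>0$ and a floor vector $b$, put
$$\mathcal F(b):=\{y\text{ valid}:\ D_\alpha^s(y)\le\delta\ \ \forall s,\ \ y\ge b\}.$$
This set is compact, since it is closed and its points satisfy $b\le y\le-\log\pi_n$.

**Directional stationarity.** A vector $d$ is *tangent* to a set $\mathcal F$ at $y^\star\in\mathcal F$ if $y^\star+t_jd_j\in\mathcal F$ for some $t_j\downarrow0$ and $d_j\to d$. The point $y^\star$ is *d-stationary* for $\Phi$ over $\mathcal F$ if $\nabla\Phi(y^\star)^\top d\ge0$ for every such $d$.

## 3 The Sequential Convex Programming Iteration

We analyze the algorithm of Deshmukh et al. without modification. It takes a proximal weight $\rho>0$ and a support level $p_{\min}$, and starts from $y^0=0$ and $b_0=\log(p_{\min}/\pi_n)$. Round $r$ first solves
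$$\hat y^{r+1}:=\operatorname*{arg\,min}_{y\in\mathcal C_r}\Big(J_k^-(y)-\nabla J_k^+(y^r)^\top y+\frac\rho2\|y-y^r\|^2\Big),\tag{1}$$
where
$$\mathcal C_r:=\{y:\ \nabla f_s(y^r)^\top(y-y^r)=0\text{ and }D_\alpha^s(y)\le\delta\ \ \forall s,\ \ y\ge b_r\}.$$
It then computes the shifts $\sigma_{r,s}:=\log f_s(\hat y^{r+1})$ and $\sigma_r:=\max_s\sigma_{r,s}$, and uses them to normalize and to move the floor:
$$y^{r+1}(s,a):=\hat y^{r+1}(s,a)-\sigma_{r,s},\qquad b_{r+1}:=b_r-\sigma_r\mathbf 1.\tag{2}$$
We write $\hat z_r:=\hat y^{r+1}-y^r$ for the step before normalization. After $R$ rounds, the algorithm returns $\pi_{n+1}:=\pi_ne^{y^R}$.

## 4 Convergence Analysis

We treat the rounds of one policy iteration first, and then the sequence of policies. Expectations, advantages and subproblem solutions are exact, as in the original theorems. Complete proofs are in Appendix A.

### 4.1 Inner-loop convergence: descent and stationarity

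Normalization moves each coordinate down by at most $\frac12\|\hat z_r\|^2$. Such a move cannot increase $J_k^-$ or the divergence. Its only cost falls on the linearization of $J_k^+$, whose coefficients are nonnegative and sum to at most $kB$. Any proximal weight above $kB$ therefore pays for it.

**Theorem 1 (Inner-loop convergence).** *Let $k\ge1$, $\alpha>1$, $\delta>0$ and $0<p_{\min}\le\min_{s,a}\pi_n(a|s)$. Suppose $\rho>kB$, and put $c:=(\rho-kB)/2$ and $C:=B/c$.*

*(i) Every round is well-defined, and $y^r\in\mathcal F(b_r)$ for all $r$. The floors decrease to a finite limit $b_\infty\ge b_0-\frac C2\mathbf 1$.*

*(ii) For every $r$, we have $\Phi(y^{r+1})\le\Phi(y^r)-c\|\hat z_r\|^2$. Moreover, $\sum_r\|\hat z_r\|^2\le C$. Consequently $\min_{r<R}\|\hat z_r\|^2\le C/R$, and both $\hat z_r$ and $y^{r+1}-y^r$ tend to zero.*

*(iii) The iterates lie in the compact set $\mathcal F_\infty:=\mathcal F(b_\infty)$, and every limit point is d-stationary for $\Phi$ over $\mathcal F_\infty$.*

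This contains Theorem 5 of Deshmukh et al., which takes $\rho$ sufficiently large and asserts stationarity only at limit points satisfying LICQ. That condition need not hold throughout $\mathcal F_\infty$. With two actions, it fails wherever the trust region and a floor constraint are active at the same state, since together with $\nabla f_s$ they give three gradients in a plane.

### 4.2 Outer-loop convergence: contraction toward a neighborhood

Now take $k=H$ and $\alpha=2$, and let $A_{\max}$ bound $|A^{\pi_n}|$ for all $n$. Let $\pi^*$ be an optimal policy and put $\Delta_n:=J(\pi^*)-J(\pi_n)$. Let $\epsilon_n:=\Phi(y^R)-\min_{\mathcal F_\infty}\Phi$ be the inner-solve gap of iteration $n$, and put $\bar\epsilon:=\sup_n\epsilon_n$.

We use the original comparator, a mixture of $\pi_n$ with the greediest policy that respects the floor. Since $\pi_n$ itself respects the floor, this greedy policy has nonnegative expected advantage at every state. We can therefore change measure on the whole gain at once, without splitting off a signed residual.

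**Theorem 2 (Outer-loop contraction).** *Suppose $\kappa:=|\mathcal A|p_{\min}\in(0,1)$ and $\bar\epsilon<\infty$. Suppose also that $\pi_n\ge p_{\min}$ and $\eta^{\pi^*}\le C_\infty\eta^{\pi_n}$ for all $n$. Put*
$$\lambda:=\min\Big\{\sqrt{\tfrac{2\delta p_{\min}}{1-p_{\min}}},\ \tfrac12,\ \tfrac1H\Big\},\qquad m:=\frac{\lambda(1-\lambda)^{H-1}}{C_\infty},\qquad c':=(1-\kappa)m,\qquad\beta:=\kappa mB.$$
*Then $c'\in(0,1)$, and*
$$J(\pi_{n+1})-J(\pi_n)\ge c'\Delta_n-\beta-\epsilon_n,\qquad \Delta_N\le(1-c')^N\Delta_0+\frac{\beta+\bar\epsilon}{c'}.$$

The constant $c'$ is the one Deshmukh et al. obtain for their Theorem 6. Their bias is $\kappa\lambda B\ge\beta$. Here the floor contributes $\beta/c'=\kappa B/(1-\kappa)$ to the limiting error, with no dependence on $C_\infty$.

## 5 Related Work

The closest work is Deshmukh et al. (2026, Appendix E), which contains the only earlier proof we know. We keep their plan of paying for a second-order normalization shift with the proximal decrease and then summing. We also keep their observation that a downward shift preserves the trust region. Analyses of a tangent step followed by a retraction are familiar in manifold optimization (Chen et al., 2020). Our estimate of the shift is a weak form of the lemma of Hoeffding (1963), used as in the analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006). We include its standard proof.

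Passing to the limit along feasible points of the subproblems is an established technique for SCP. Lu (2012, Theorem 3.4) obtains such points from Slater's condition and Robinson's error bound. Here a formula produces them, including for the moving floor. Choosing comparison directions in coordinates where a problem is convex is also the idea behind analyses under hidden convexity (Fatkhullin et al., 2024).

The outer-loop argument is the conservative policy iteration comparison of Kakade and Langford (2002), as adapted by Deshmukh et al. Scherrer and Geist (2013) study greediness relative to a convex policy class.

## 6 Conclusion

The convergence of CCRL within a policy iteration rests on monotonicity of the two convex parts, the unit mean of importance weights, and strict convexity of the divergence in policy space. Using these facts directly makes the confinement and multiplier arguments unnecessary, and with them the constraint qualification.

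**Limitations and open directions.** Deshmukh et al. make "sufficiently large $\rho$" concrete through $\sqrt{|\mathcal S||\mathcal A|}$ and Lipschitz constants on a box that grows as $p_{\min}\to0$. Our threshold involves neither, but we do not claim that it is smaller on every instance. Our stationarity argument uses only feasibility, $\hat z_r\to0$ and convergence of the floors, so it removes LICQ under their choice of $\rho$ as well. We do not address convergence of the whole sequence $(y^r)$, the size of $\epsilon_n$, or the sampled parametric algorithm.

## Supplementary Materials

**Appendix guide.**

- Appendix A.1: Theorem 1, parts (i) and (ii).
- Appendix A.2: Theorem 1, part (iii).
- Appendix A.3: Theorem 2.

## A Proofs for the Convergence Analysis

### A.1 Feasibility and descent

*Proof of Theorem 1(i) and (ii).*

*Step 1 (Feasibility).* We have $y^0=0\in\mathcal F(b_0)$ because $b_0\le0$. Suppose $y^r\in\mathcal F(b_r)$. Then the closed convex set $\mathcal C_r$ contains $y^r$, so the strongly convex problem (1) has a unique solution.

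Fix $s$, draw an action $a$ from the policy $\pi_ne^{y^r}$ at $s$, and put $X:=\hat z_r(s,a)$. The tangent constraint says that $\mathbb EX=0$. Hence $\psi(\theta):=\log\mathbb Ee^{\theta X}$ satisfies $\psi(0)=\psi'(0)=0$, and $\psi(1)=\sigma_{r,s}$. The second derivative $\psi''(\theta)$ is the variance of $X$ under the law reweighted by $e^{\theta X}$. Since $|X|\le\|\hat z_r\|$, it lies in $[0,\|\hat z_r\|^2]$. Taylor's theorem gives
$$0\le\sigma_{r,s}\le\tfrac12\|\hat z_r\|^2.\tag{3}$$
In particular, by (2),
$$\hat y^{r+1}-\sigma_r\mathbf 1\ \le\ y^{r+1}\ \le\ \hat y^{r+1}.\tag{4}$$
The left inequality gives $y^{r+1}\ge b_{r+1}$. The right one gives $D_\alpha^s(y^{r+1})\le\delta$ by monotonicity. Since $y^{r+1}$ is valid by construction, $y^{r+1}\in\mathcal F(b_{r+1})$. Thus all rounds are well-defined and feasible, for any $\rho>0$.

*Step 2 (Bounds at a policy).* For valid $y$, the weight $e^{Y_t}$ is the likelihood ratio of following $\pi_ne^y$ inside the window and $\pi_n$ outside it. It therefore has mean one, and $J_k^+(y)\le B$. Put $g:=\nabla J_k^+(y^r)\ge0$. Since each $Y_t$ is a sum of at most $k$ coordinates, and $J_k^-\ge0$, we get
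$$g^\top\mathbf 1\le kJ_k^+(y^r)\le kB,\qquad\Phi(y^r)\ge-B.\tag{5}$$

*Step 3 (Descent).* Monotonicity of $J_k^-$, followed by comparison of $\hat y^{r+1}$ with $y^r$ in (1), gives
$$J_k^-(y^{r+1})\le J_k^-(\hat y^{r+1})\le J_k^-(y^r)+g^\top\hat z_r-\tfrac\rho2\|\hat z_r\|^2.$$
Convexity of $J_k^+$, followed by (3)–(5), gives
$$J_k^+(y^{r+1})\ge J_k^+(y^r)+g^\top(y^{r+1}-y^r)\ge J_k^+(y^r)+g^\top\hat z_r-\tfrac{kB}2\|\hat z_r\|^2.$$
Subtracting yields $\Phi(y^{r+1})\le\Phi(y^r)-c\|\hat z_r\|^2$.

Since $\Phi(y^0)=0$ and $\Phi(y^r)\ge-B$, summing gives $\sum_r\|\hat z_r\|^2\le C$. By (3), $\sum_r\sigma_r\le C/2$. These two bounds, with (2), give the remaining claims of (i) and (ii). ∎

### A.2 Stationarity of limit points

*Proof of Theorem 1(iii).* Since $b_r\ge b_\infty$, all iterates and limit points lie in the compact set $\mathcal F_\infty$. Restrict $r$ to a subsequence along which $y^r\to y^\star$. Then $\hat y^{r+1}\to y^\star$ as well, because $\hat z_r\to0$.

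Fix any $x\in\mathcal F_\infty$ and put $v:=e^{x-y^\star}-\mathbf 1$. For $\theta>0$, define the test points
$$w_r:=y^r+\theta\,e^{-y^r}\big(e^x-e^{y^\star}\big),\qquad\text{so that}\qquad w_r\to w:=y^\star+\theta v.$$
We claim that, for a sufficiently small fixed $\theta$, we have $w_r\in\mathcal C_r$ for all large $r$. There are finitely many constraints, so we may check them separately.

- *Tangent plane.* We have $\nabla f_s(y^r)^\top(w_r-y^r)=\theta\big(f_s(x)-f_s(y^\star)\big)=0$.

- *Floor.* At a coordinate where $x\ge y^\star$, we have $w_r\ge y^r\ge b_r$. At any other coordinate, $y^\star>x\ge b_\infty$. There $w>b_\infty$ for small $\theta$, and so $w_r>b_r$ for large $r$.

- *Trust region.* If $x$ and $y^\star$ agree at state $s$, then $D_\alpha^s(w_r)=D_\alpha^s(y^r)\le\delta$. Otherwise, apply Bernoulli's inequality $\alpha(\xi-1)\le\xi^\alpha-1$, which is strict for $\xi\ne1$, to $\xi=e^{x(s,a)-y^\star(s,a)}$:
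$$\nabla D_\alpha^s(y^\star)^\top v=\frac1{\alpha-1}\sum_a\pi_n(a|s)e^{\alpha y^\star(s,a)}v(s,a)<D_\alpha^s(x)-D_\alpha^s(y^\star).$$
If $D_\alpha^s(y^\star)=\delta$, this derivative is negative, so $D_\alpha^s(w)<\delta$ for small $\theta$. If $D_\alpha^s(y^\star)<\delta$, the same holds by continuity. Hence $D_\alpha^s(w_r)<\delta$ for large $r$.

This proves the claim. Since $\hat y^{r+1}$ solves (1) over the convex set $\mathcal C_r$, the derivative of that objective toward $w_r$ is nonnegative:
$$\big(\nabla J_k^-(\hat y^{r+1})-\nabla J_k^+(y^r)+\rho\hat z_r\big)^\top\big(w_r-\hat y^{r+1}\big)\ge0.$$
Letting $r\to\infty$ and dividing by $\theta$ gives
$$\nabla\Phi(y^\star)^\top\big(e^{x-y^\star}-\mathbf 1\big)\ge0\qquad\text{for every }x\in\mathcal F_\infty.\tag{6}$$
Finally, let $d$ be tangent to $\mathcal F_\infty$ at $y^\star$. Take $x=y^\star+t_jd_j$ in (6) and divide by $t_j$. Since $(e^{t_jd_j}-\mathbf 1)/t_j\to d$, we obtain $\nabla\Phi(y^\star)^\top d\ge0$. ∎

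### A.3 Proof of Theorem 2 (Outer-loop contraction)

We use the performance-difference identity (Kakade and Langford, 2002): for every policy $\pi$,
$$J(\pi)-J(\pi_n)=\sum_s\eta^\pi(s)\sum_a\pi(a|s)A^{\pi_n}(s,a).\tag{7}$$
For $k=H$ and valid $y$, the weight $e^{Y_t}$ is the likelihood ratio of the entire history through time $t$. Hence (7) gives $-\Phi(y)=J(\pi_ne^y)-J(\pi_n)$.

*Proof.* At each state $s$, let $q(\cdot|s)$ maximize $\sum_aq(a|s)A^{\pi_n}(s,a)$ over distributions with all entries at least $p_{\min}$, and call the maximum $G(s)$. Both $\pi_n$ and $(1-\kappa)\pi^*+p_{\min}\mathbf 1$ are admissible, so
$$G(s)\ge0,\qquad G(s)\ge(1-\kappa)\sum_a\pi^*(a|s)A^{\pi_n}(s,a)-\kappa A_{\max}.\tag{8}$$

Put $\pi:=(1-\lambda)\pi_n+\lambda q$. Its log-ratio lies in $\mathcal F(b_0)\subseteq\mathcal F_\infty$, because $\pi\ge p_{\min}$ and
$$D_2^s\Big(\log\frac\pi{\pi_n}\Big)=\frac{\lambda^2}2\Big(\sum_a\frac{q(a|s)^2}{\pi_n(a|s)}-1\Big)\le\frac{\lambda^2}2\Big(\frac1{p_{\min}}-1\Big)\le\delta.$$
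Also $\pi\ge(1-\lambda)\pi_n$, and at most $H-1$ actions precede any visit counted by $\eta^\pi$. Therefore $\lambda\eta^\pi\ge\lambda(1-\lambda)^{H-1}\eta^{\pi_n}\ge m\eta^{\pi^*}$. Applying (7) to $\pi$, then (8), and then (7) to $\pi^*$, we obtain
$$J(\pi)-J(\pi_n)=\lambda\sum_s\eta^\pi(s)G(s)\ge m\sum_s\eta^{\pi^*}(s)G(s)\ge m\big((1-\kappa)\Delta_n-\kappa B\big)=c'\Delta_n-\beta.$$

By the definition of $\epsilon_n$, we have $J(\pi_{n+1})\ge J(\pi)-\epsilon_n$, which proves the first inequality. All visitation measures have mass $Z_H$, so $C_\infty\ge1$ and $c'\in(0,1)$. Iterating $\Delta_{n+1}\le(1-c')\Delta_n+\beta+\bar\epsilon$ proves the second. ∎
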